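\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of Bilevel ZOFO: A Short Proof by Spherical Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel ZOFO fine-tunes a Large Language Model (LLM) by combining Zeroth-Order (ZO) steps on the backbone with First-Order (FO) steps on a small adapter. Its convergence theorem, due to Shirkavand, Yu, He and Huang, gives an $\epsilon$-stationary point after $O(\kappa r\epsilon^{-2})$ outer iterations, where $\kappa$ is a condition number and $r$ an effective rank. We give a short, self-contained proof of this rate. Once one scalar is fixed, a ZO step is a deterministic step plus a uniform point on a sphere, so the mean value inequality bounds its cost by a Hessian trace. No smoothed objective is needed. The printed statement requires two corrections: its outer step size is too large by a factor of order $\kappa$, and its inner batch size omits a factor $\kappa$. One quadratic example shows that both are necessary. The iteration counts and the accuracies reached are unchanged.
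\end{abstract}

\section{Introduction}\label{sec:intro}

Backpropagation through an LLM takes far more memory than inference. ZO methods avoid it by estimating one directional derivative from two forward passes, and Parameter-Efficient Fine-Tuning (PEFT) reduces it by training only a small adapter. Bilevel ZOFO~\cite{zofo} uses both. It places the backbone at the upper level of a bilevel problem and the adapter at the lower level, and it solves a penalized minimax form of that problem.

The main theorem of \cite{zofo} (Theorem B.6 there) bounds the number of iterations by the effective rank of the Hessian, with no dependence on the number of parameters. Its proof, the only one we know, goes through seven lemmas. It passes to a smoothed objective and back, and it imports a smoothing lemma from \cite{dpzero}, a second-moment bound from \cite{mezo} and a stationarity theorem from \cite{lumei}.

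Can the rate be derived directly from the update rule? We show that it can, using two observations:
\begin{itemize}
\item Conditioned on the component of the random direction along the gradient, the noise in a ZO step is uniform on a sphere. A Laplacian controls its average effect.
\item Maximizing out the inner variable multiplies each positive Hessian eigenvalue by at most $3\kappa$. The Laplacian in question is therefore of order $\kappa r$.
\end{itemize}
With these in hand, the analysis is that of gradient descent with inexact gradients.

\subsection{Contributions}
\begin{enumerate}
\item We prove minimax stationarity, lower-level optimality and the hypergradient bound at the rates of \cite{zofo} (Theorem~\ref{thm:main}). The proof has three short lemmas and imports only textbook facts.
\item The same argument settles three points left open in the original proof. It treats the actual hybrid update, without replacing the FO adapter step by a ZO step. It lets the matrix that dominates the Hessian change along a step. It also bounds the error with which each inner loop starts.
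\item We show that the theorem is false exactly as printed (Proposition~\ref{prop:example}). What we prove is the corrected statement, and Section~\ref{sec:theory} lists the differences.
\end{enumerate}

\section{Related work}

\subsection{Zeroth-Order Methods under Low Effective Rank}
Malladi et al.~\cite{mezo} replace the dimension by the effective rank of a matrix that dominates the Hessian on a ball around the iterate. Zhang et al.~\cite{dpzero} use a global dominating matrix, and Yue et al.~\cite{yue} obtain trace-dependent rates for the two-point method on quadratics. Ma et al.~\cite{ma} analyze a single-level ZO--FO hybrid with a dimension-dependent step size.

Two recent papers on single-level problems assume only pointwise curvature bounds, and they are the closest to our Lemma~\ref{lem:step}. Akiyama~\cite{akiyama} treats the Gaussian two-point method under a bound on the trace norm of the Hessian. That proof already averages over the rotations fixing a vector, as one step in an argument based on the Gaussian Poincar\'e inequality and a Bochner identity. Peng et al.~\cite{peng} treat the three-point method under a bound on the sum of the positive eigenvalues, which is the condition we use. We apply rotational averaging to the two-point step itself. This makes the functional inequalities unnecessary and places no trace condition on negative curvature.

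\subsection{Penalty and Minimax Methods for Bilevel Optimization}
The minimax penalty used here is that of Lu and Mei~\cite{lumei}. They, and Kwon et al.~\cite{kwon}, compare the penalized gradient with the hypergradient. Lemma~\ref{lem:transfer} is their argument, which we write out in full. Descent on the max-envelope is the standard approach to nonconvex--strongly-concave problems; see Lin et al.~\cite{lin} and, for ZO methods, Wang et al.~\cite{wang}. Those works use the fact that the envelope of an $\ell$-smooth function is $O(\kappa\ell)$-smooth. Lemma~\ref{lem:envelope} extends this from the largest eigenvalue to every positive eigenvalue, by an inertia argument in the manner of Haynsworth~\cite{haynsworth}. Telescoping along a nearby auxiliary sequence is borrowed from perturbed iterate analysis~\cite{mania}.

\section{Bilevel Model and the ZOFO Method}

\subsection{Preliminaries and Notation}
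Write $\theta\in\R^d$ for the backbone, $p\in\R^{d'}$ for the adapter, and $x=(\theta,p)$. Let $f$ and $h$ be the losses on the upper-level and lower-level data. The bilevel problem is
\begin{equation}\label{eq:bilevel}
\min_\theta\ \Phi(\theta):=f(\theta,p^*(\theta)),\qquad p^*(\theta):=\argmin_s h(\theta,s).
\end{equation}
Norms are Euclidean or operator norms. A gradient without a subscript is taken in all arguments. We write $\nu_i(A)$ for the $i$th largest eigenvalue of a symmetric matrix $A$.

\subsection{The Penalized Problem and the Algorithm}
For a penalty $\lambda>0$, the method works on
\begin{equation}\label{eq:minimax}
\min_x\max_s\ G(x,s):=f(\theta,p)+\lambda\bigl(h(\theta,p)-h(\theta,s)\bigr).
\end{equation}
We call $g(x):=\max_sG(x,s)=G(x,p^*(\theta))$ the \emph{envelope}. Let $G(\cdot\,;\xi)$ be the objective on a minibatch $\xi$. Iteration $k=0,\dots,K-1$ of Bilevel ZOFO has two parts, with all random draws independent.

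\medskip\noindent\textbf{Inner loop.} Starting from $s^k$, take $T$ steps $s\leftarrow s+\eta\nabla_sG(x^k,s;\xi)$, each with a fresh batch of size $B_1$. Call the result $s^{k+1}$.

\medskip\noindent\textbf{Outer step.} Draw a batch $\xi^k$ of size $B_2$, and draw $z^k$ uniformly from the sphere of radius $\sqrt d$ in $\R^d$. With $G_k:=G(\cdot,\cdot,s^{k+1};\xi^k)$, set
\begin{equation}\label{eq:update}
\theta^{k+1}=\theta^k-\zeta\,\frac{G_k(\theta^k+\alpha z^k,p^k)-G_k(\theta^k-\alpha z^k,p^k)}{2\alpha}\,z^k,
\qquad
p^{k+1}=p^k-\zeta\nabla_pG_k(x^k).
\end{equation}
This is Algorithm 2 of \cite{zofo} under the conventions of its analysis: directions are spherical, and $\eta$ multiplies $\nabla_sG=-\lambda\nabla_sh$.

\section{Theoretical guarantees}\label{sec:theory}

\begin{assumption}\label{as:smooth}
The losses $f,h$ are twice continuously differentiable, and:
\begin{itemize}
\item $G(x,\cdot)$ is $\tau$-strongly concave, so $h(\theta,\cdot)$ is $\mu$-strongly convex with $\mu:=\tau/\lambda$;
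\item $G$ and each $G(\cdot\,;\xi)$ have $\ell$-Lipschitz gradients, and we put $\kappa:=\ell/\tau\ge1$;
\item on a batch of size $B$, $\nabla G(x,s;\xi)$ has mean $\nabla G(x,s)$ and mean squared error at most $\sigma^2/B$;
\item $g$ is bounded below.
\end{itemize}
\end{assumption}
This is Assumption B.1 of \cite{zofo} as it is used there. Its first item is printed with the two blocks of variables interchanged, and minibatch smoothness is stated after Lemma C.3.

\begin{definition}
A random point $(x,s)$ is \emph{$\epsilon$-stationary} for \eqref{eq:minimax} if $\E\|\nabla_xG(x,s)\|^2$ and $\E\|\nabla_sG(x,s)\|^2$ are both at most $\epsilon^2$.
\end{definition}

To return from \eqref{eq:minimax} to \eqref{eq:bilevel}, the original proof uses its Lemma B.4 and \cite[Theorem 2]{lumei}. These require the two Lipschitz conditions below. The latter also confines $\theta$ to a compact set, and its constant depends on a bound for $\|\nabla_pf\|$ there. We state these inherited hypotheses explicitly, and keep only the bound in place of compactness.

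\begin{assumption}\label{as:transfer}
For every $\theta$, the map $\nabla f(\theta,\cdot)$ is $L_1$-Lipschitz, where $L_1\ge1$, and $\nabla^2h(\theta,\cdot)$ is $L_2$-Lipschitz. The function $m(\theta):=\|\nabla_pf(\theta,p^*(\theta))\|$ satisfies $\E\,m(\theta^k)^2\le M^2$ for all $k$.
\end{assumption}

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{as:smooth} and~\ref{as:transfer} hold, with $\tau\ge2L_1$. For any $x=(\theta,p)$, the distance $\rho:=\|p-p^*(\theta)\|$ satisfies
\begin{align}
\rho&\le\tfrac2\tau\bigl(\|\nabla g(x)\|+m(\theta)\bigr),\label{eq:rho}\\
\|\nabla\Phi(\theta)\|&\le2\kappa\bigl(\|\nabla g(x)\|+L_1\rho+\tfrac12\lambda L_2\rho^2\bigr).\label{eq:hyper}
\end{align}
\end{lemma}

The last hypothesis is Assumption B.5 of \cite{zofo}. We take $H$ to be positive semidefinite, as the term \emph{effective rank} presupposes. Section~\ref{sec:example} shows that the theorem fails otherwise.

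\begin{assumption}\label{as:rank}
There is $r\ge1$ such that, at each point $(x,s)$, some matrix $H$ with $0\preceq H\preceq\ell I$ satisfies $\nabla^2G(x,s)\preceq H$ and $\tr H\le r\|H\|$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\lambda=1/\epsilon$, let Assumptions~\ref{as:smooth}, \ref{as:transfer} and~\ref{as:rank} hold, and suppose $0<\epsilon\le\min\{1,\mu/(2L_1)\}$. Put $\delta:=\epsilon/15$, $\Delta:=g(x^0)-\inf g$ and $D:=\|s^0-p^*(\theta^0)\|$. Choose
\[
\eta=\frac1{2\ell},\qquad \zeta=\frac1{12\kappa r\ell},\qquad 0<\alpha\le\frac{\delta}{\ell d^{3/2}},
\]
and positive integers
\[
B_1\ge\frac{\kappa\sigma^2}{\delta^2},\qquad B_2\ge\frac{\sigma^2}{\delta^2},\qquad
T\ge2\kappa\log\Bigl(22\kappa+\frac{\ell D+4\kappa M}{\delta}\Bigr),\qquad
K\ge\frac{48\kappa r\ell\Delta}{\delta^2}.
\]
Then there is $k<K$ such that, with $R:=2(1+M)/\mu$,
\begin{enumerate}
\item[(i)] $\E\|\nabla G(x^k,s^{k+1})\|^2\le\epsilon^2$, so $(x^k,s^{k+1})$ is $\epsilon$-stationary for \eqref{eq:minimax};
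\item[(ii)] $\E\bigl[h(\theta^k,s^{k+1})-\min_sh(\theta^k,s)\bigr]\le\epsilon^3/(2\ell)\le\epsilon$;
\item[(iii)] $\E\|\nabla\Phi(\theta^k)\|\le\kappa(2+2L_1R+L_2R^2)\,\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
The $O(\cdot)$ notation of \cite{zofo} suppresses the scale of $G$ and the initial errors, such as the factor $\ell\Delta$ in $K$ and the factor $1/\tau$ in $\alpha$. In that notation the parameters compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Printed in \cite{zofo} & Theorem~\ref{thm:main}\\
\midrule
$K$ & $O(\kappa r\epsilon^{-2})$ & same\\
$T$ & $O(\kappa\log(\kappa/\epsilon))$ & same\\
$\eta,\ \lambda$ & $1/(2\ell),\ 1/\epsilon$ & same\\
$B_2$ & $O(\sigma^2\epsilon^{-2})$ & same\\
$\alpha$ & $O(\epsilon\kappa^{-1}(d+d')^{-3/2})$ & $O(\epsilon\kappa^{-1}d^{-3/2})$\\
$\zeta$ & $1/(2r\ell)$ & $1/(12\kappa r\ell)$\\
$B_1$ & $O(\sigma^2\epsilon^{-2})$ & $O(\kappa\sigma^2\epsilon^{-2})$\\
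\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:example} shows that the factors $\kappa$ in the last two rows are necessary. The method uses $O(\sigma^2\kappa r\epsilon^{-4})$ ZO samples and $O(\sigma^2\kappa^3r\epsilon^{-4}\log(\kappa/\epsilon))$ adapter gradients. The second count is $\kappa$ times the total given in \cite{zofo}.

The lower-level bound is printed in \cite{zofo} without an expectation, but it cannot hold surely when the gradient noise is Gaussian. By (ii) and Markov's inequality, the gap is at most $\epsilon$ with probability at least $1-\epsilon^2/(2\ell)$.
\end{remark}

\section{Proofs}

At a point $(x,p^*(\theta))$, split the Hessian according to the variables $x$ and $s$:
\[
\nabla^2G=\begin{pmatrix}A&N\\N^\top&-C\end{pmatrix},\qquad C\succeq\tau I.
\]
By the implicit function theorem, $x\mapsto p^*(\theta)$ is continuously differentiable with Jacobian $C^{-1}N^\top$, whose norm is at most $\kappa$. Hence $g$ is twice continuously differentiable, and
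\begin{equation}\label{eq:envelope}
\nabla G(x,p^*(\theta))=(\nabla g(x),0),\qquad \nabla^2g(x)=A+NC^{-1}N^\top\succeq-\ell I.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Write $p^*=p^*(\theta)$. Since $\nabla_ph(\theta,p^*)=0$,
\[
\nabla g(x)=\nabla f(\theta,p)+\lambda\bigl(\nabla h(\theta,p)-\nabla h(\theta,p^*)\bigr).
\]
Taking the inner product with $v:=(0,p-p^*)$ gives $\|\nabla g(x)\|\rho\ge-m(\theta)\rho-L_1\rho^2+\tau\rho^2$, which implies \eqref{eq:rho}. Taylor expansion of the same identity gives
\[
\nabla g(x)=\nabla f(\theta,p^*)+\lambda\nabla^2h(\theta,p^*)v+w,\qquad \|w\|\le L_1\rho+\tfrac12\lambda L_2\rho^2.
\]
Let $J$ be the Jacobian of $\theta\mapsto(\theta,p^*(\theta))$. Then $\|J\|\le2\kappa$ and $J^\top\nabla f(\theta,p^*)=\nabla\Phi(\theta)$. Differentiating $\nabla_ph(\theta,p^*(\theta))=0$ shows that $J^\top\nabla^2h(\theta,p^*)v=0$. Thus $\nabla\Phi(\theta)=J^\top(\nabla g(x)-w)$, which implies \eqref{eq:hyper}. \qed

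\subsection{Proof of Theorem~\ref{thm:main}}

We first pass the effective rank from $G$ to its envelope.

\begin{lemma}\label{lem:envelope}
Under Assumptions~\ref{as:smooth} and~\ref{as:rank}, the positive eigenvalues of $\nabla^2g(x)$ sum to at most $L:=3\kappa r\ell$ at every $x$.
\end{lemma}

\begin{proof}
Take $H$ at $(x,p^*(\theta))$, fix $i\le d+d'$, and put $\nu:=\nu_i(H)\in[0,\ell]$. The quadratic form $\nabla^2G-\nu I\preceq H-\nu I$ is not positive definite on any $i$-dimensional subspace. Its restriction to the vectors $(u,(C+\nu I)^{-1}N^\top u)$ is $u^\top Su$, where
\[
S:=A-\nu I+N(C+\nu I)^{-1}N^\top.
\]
Hence $\nu_i(S)\le0$. From $C\succeq\tau I$ we have $C^{-1}\preceq(1+\nu/\tau)(C+\nu I)^{-1}$, so \eqref{eq:envelope} gives
\[
\nabla^2g\preceq\Bigl(1+\frac\nu\tau\Bigr)S+\frac\nu\tau\bigl((\tau+\nu)I-A\bigr)\preceq\Bigl(1+\frac\nu\tau\Bigr)S+3\kappa\nu I.
\]
Therefore $\nu_i(\nabla^2g)\le3\kappa\,\nu_i(H)$. Now sum, using $\tr H\le r\ell$.
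\end{proof}

Next we bound the effect of one step. We use the mean value inequality: if $\psi\in C^2(\R^n)$ and $\tr\nabla^2\psi\le L$ everywhere, then for $w$ uniform on a sphere centered at $0$,
\begin{equation}\label{eq:mean}
\E\,\psi(w)\le\psi(0)+\frac{L\|w\|^2}{2n}.
\end{equation}
Indeed, $\psi-L\|\cdot\|^2/(2n)$ is superharmonic (concave if $n=1$), so its spherical means are at most its value at the center \cite[Theorem 2.1]{gt}.

\begin{lemma}\label{lem:step}
Let $g\in C^2(\R^{d+d'})$, and suppose the positive eigenvalues of $\nabla^2g$ sum to at most $L$ everywhere. Fix $x$ and $a=(a_\theta,a_p)$. For $z$ uniform on the sphere of radius $\sqrt d$ in $\R^d$, put $\hat a:=(\ip{z}{a_\theta}z,\,a_p)$. Then
\[
\E\,g(x-\zeta\hat a)\le g(x)-\zeta\ip{\nabla g(x)}{a}+2L\zeta^2\|a\|^2.
\]
\end{lemma}

\begin{proof}
The trace of $\nabla^2g$ on any subspace is at most $L$, and in particular $\nabla^2g\preceq LI$. If $d=1$ or $a_\theta=0$, then $\hat a=a$ and Taylor's theorem suffices. Otherwise write $z=t\,a_\theta/\|a_\theta\|+w$ with $w\perp a_\theta$, so that
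\[
\hat a=a_t+t\|a_\theta\|\,(w,0),\qquad a_t:=(t^2a_\theta,\,a_p).
\]
Given $t$, the vector $w$ is uniform on the sphere of radius $\sqrt{d-t^2}$ in the $(d-1)$-dimensional space $a_\theta^\perp$. Apply \eqref{eq:mean} in that space around $x-\zeta a_t$, and then Taylor's theorem at $x$:
\[
\E[g(x-\zeta\hat a)\mid t]\le g(x)-\zeta\ip{\nabla g(x)}{a_t}+\frac{L\zeta^2}2\Bigl(\|a_t\|^2+\frac{t^2(d-t^2)}{d-1}\|a_\theta\|^2\Bigr).
\]
Since $\E t^2=1$ and $\E t^4=3d/(d+2)\in[1,3]$, we have $\E a_t=a$, and the last bracket has mean at most $4\|a\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a random sequence, let $\av{X^k}:=\bigl(\frac1K\sum_{k<K}\E\|X^k\|^2\bigr)^{1/2}$, which is an $L^2$ norm. Put $p_k^*:=p^*(\theta^k)$ and
\[
U:=\av{\nabla g(x^k)},\qquad V:=\ell\,\av{s^{k+1}-p_k^*}.
\]
Both are finite, because the gradients are Lipschitz and the noise has finite variance. We show that $U+V\le\epsilon$.

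\medskip\noindent\emph{Outer loop.} Let $a^k:=\nabla G_k(x^k)$. By \eqref{eq:envelope} and the choice of $B_2$,
\[
\av{a^k-\nabla g(x^k)}^2\le V^2+\delta^2.
\]
Let $y^0:=x^0$ and $y^{k+1}:=x^k-\zeta\hat a^k$, where $\hat a^k$ is formed from $a^k$ and $z^k$ as in Lemma~\ref{lem:step}. The direction $z^k$ is independent of $(x^k,a^k)$, and $2L\zeta=\frac12$. Lemmas~\ref{lem:envelope} and~\ref{lem:step} therefore give, after completing the square,
\begin{equation}\label{eq:descent}
\E\,g(y^{k+1})\le\E\,g(x^k)-\frac\zeta2\E\|\nabla g(x^k)\|^2+\frac\zeta2\E\|a^k-\nabla g(x^k)\|^2.
\end{equation}
The difference quotient in \eqref{eq:update} is within $\ell\alpha d/2$ of $\ip{z^k}{a^k_\theta}$. Hence $\|x^k-y^k\|\le\zeta\delta/2$ for all $k$. Since $\nabla^2g\succeq-\ell I$ and $\ell\zeta\le1$,
\[
g(x^k)\le g(y^k)+\frac{\zeta\delta}2\|\nabla g(x^k)\|+\frac{\ell\zeta^2\delta^2}8
\le g(y^k)+\frac\zeta4\|\nabla g(x^k)\|^2+\frac{\zeta\delta^2}2.
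\]
Insert this in \eqref{eq:descent} and sum over $k$. We obtain $U^2\le4\Delta/(\zeta K)+2V^2+4\delta^2\le2V^2+5\delta^2$, so
\begin{equation}\label{eq:U}
U\le2V+3\delta.
\end{equation}

\medskip\noindent\emph{Inner loop.} The map $s\mapsto s+\eta\nabla_sG(x^k,s)$ fixes $p_k^*$, and its Jacobian has norm at most $1-\frac1{2\kappa}$. Each inner step thus multiplies the mean squared distance to $p_k^*$ by at most $(1-\frac1{2\kappa})^2$ and adds at most $\eta^2\sigma^2/B_1$. The added terms accumulate to at most $2\kappa\eta^2\sigma^2/B_1\le\delta^2/\ell^2$. Therefore
\begin{equation}\label{eq:V}
V\le e^{-T/(2\kappa)}\,\ell\,\av{s^k-p_k^*}+\delta.
\end{equation}
The starting distance $\|s^k-p_k^*\|$ equals $D$ for $k=0$. For $k\ge1$, bound it by the length of the path
\[
s^k\ \to\ p_{k-1}^*\ \to\ p^{k-1}\ \to\ p^k\ \to\ p_k^*.
\]
In the norm $\av{\cdot}$, the first leg contributes at most $V/\ell$. The second and fourth contribute at most $2(U+M)/\tau$ each, by \eqref{eq:rho}. The third contributes at most $\zeta(U+\delta)$, because $\nabla_pG=\nabla_pg$. Together with \eqref{eq:U}, this gives
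\[
\ell\,\av{s^k-p_k^*}\le\ell D+V+4\kappa(U+M)+U+\delta\le11\kappa V+(16\kappa\delta+\ell D+4\kappa M).
\]
By the choice of $T$, inequality \eqref{eq:V} now yields $V\le V/2+2\delta$. Hence $V\le4\delta$ and $U\le11\delta$, so $U+V\le\epsilon$.

\medskip\noindent\emph{Conclusion.} Put $W_k:=\|\nabla g(x^k)\|+\ell\|s^{k+1}-p_k^*\|$. Since $\av{W_k}\le U+V\le\epsilon$, some $k<K$ has $\E W_k^2\le\epsilon^2$. By \eqref{eq:envelope} and smoothness,
\[
\|\nabla G(x^k,s^{k+1})\|\le W_k,\qquad
h(\theta^k,s^{k+1})-h(\theta^k,p_k^*)\le\frac{\ell}{2\lambda}\|s^{k+1}-p_k^*\|^2\le\frac{W_k^2}{2\lambda\ell}.
\]
As $\ell\ge\tau\ge2L_1\ge2$, these prove (i) and (ii). Finally, \eqref{eq:rho} and $\tau=\mu/\epsilon$ give $\E\|p^k-p_k^*\|^2\le R^2\epsilon^2$. Taking expectations in \eqref{eq:hyper} proves (iii).
\end{proof}

\section{Effect of the Parameters and Assumptions}\label{sec:example}

This section explains the differences from the printed statement. It is not used in the proof above.

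\subsection{Step Size, Batch Size and the Sign of \texorpdfstring{$H$}{H}}
Take $d=d'=n$, $b\ge2$, and the usual bilinear coupling
\[
f=0,\qquad h(\theta,p)=\tfrac12\|p\|^2+b\ip{\theta}{p}.
\]
Then $\tau=\lambda$ and $g=\frac\lambda2\|p+b\theta\|^2$. The eigenvalues of $\nabla^2G$ are $0$ and $\pm\ell$, each with multiplicity $n$, where $\ell=\kappa\lambda$ and $\kappa=\sqrt{1+2b^2}\ge3$. All three assumptions hold, with $r=n$, $L_1=1$ and $L_2=M=0$.

\begin{proposition}\label{prop:example}
In this example, let $\eta=1/(2\ell)$, $T\ge5\kappa$ and $0<\zeta\le1/\ell$.
\begin{enumerate}
\item[(a)] Use exact losses, and start from $\theta^0=s^0=0$ and $\|p^0\|=1$. If $\zeta\kappa\ell\sqrt n\ge9$, then $\E\|\nabla_pG(x^k,s^{k+1})\|^2\ge4^k\lambda^2$ for all $k$.
\item[(b)] Let $n=1$, and let the lower-level loss on a batch of size $B$ be $h+\xi p/\lambda$ with $\xi\sim\mathcal N(0,\sigma^2/(2B))$. Then $\E\|\nabla_\theta G(x^k,s^{k+1})\|^2\ge\kappa\sigma^2/(20B_1)$ for all $k$.
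\end{enumerate}
\end{proposition}

\begin{proof}
Note that $q:=(1-\frac1{2\kappa})^T\le\frac18$, $b^2\ge\frac49\kappa^2$ and $\nabla_\theta G=\lambda b(p-s)$.

(a) Put $u=p^k+b\theta^k$ and $v=s^k+b\theta^k$, so that $\nabla_pG=\lambda u$. The difference quotient is exact, and one iteration maps $(u,v)$ to
\[
u^+=(1-\zeta\lambda)u-w,\qquad v^+=qv-w,\qquad w:=\zeta\lambda b^2\,zz^\top(u-qv).
\]
Write $|X|:=(\E\|X\|^2)^{1/2}$. Then $|w|=\zeta\lambda b^2\sqrt n\,|u-qv|\ge4|u-qv|$. Suppose $|v|\le2|u|$, as holds initially. Then $|u^+|\ge3|u|-|u|=2|u|$ and $|v^+|\le|u^+|+\frac54|u|\le2|u^+|$. The claim follows by induction.

(b) Given $(x^k,s^k)$, the variance of $s^{k+1}$ is
\[
\frac{\eta^2\sigma^2}{2B_1}\cdot\frac{1-q^2}{1-(1-\frac1{2\kappa})^2}\ge\frac{63}{64}\cdot\frac{\kappa\sigma^2}{8\ell^2B_1}.
\]
Multiply by $\lambda^2b^2\ge\frac49\ell^2$.
\end{proof}

The condition $T\ge5\kappa$ holds for $T$ of order $\kappa\log(\kappa/\epsilon)$ once $\epsilon$ is small. With $n=r=1$ and $\kappa\ge18$, part (a) shows that the printed step $\zeta=1/(2r\ell)$ diverges, and that $\zeta$ must shrink like $1/(\kappa\ell)$. Part (b) shows that $B_1$ must be at least of order $\kappa\sigma^2\epsilon^{-2}$.

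If $H$ could be indefinite, the traceless matrix $H=\nabla^2G$ would allow $r=1$ for every $n$. By part (a), every step size $\zeta\le1/\ell$ independent of the dimension would then diverge for large $n$.

\subsection{Two Variants}

\begin{remark}[When the printed step is valid]
The proof in \cite{zofo} applies the Hessian bound for $G$ directly to $g$, and this is where the factor $\kappa$ in $\zeta$ is lost. Suppose that $g$ does satisfy that bound. In Lemma~\ref{lem:step} we may then use $\ell$ in Taylor's theorem and $r\ell$ in \eqref{eq:mean}, which replaces $2L$ by $(r+3)\ell/2$. For $r\ge3$, inequality \eqref{eq:descent} and Theorem~\ref{thm:main} then hold with the printed step $\zeta=1/(2r\ell)$.
\end{remark}

\begin{remark}[Without Assumption~\ref{as:transfer}]\label{rem:without}
Under Assumptions~\ref{as:smooth} and~\ref{as:rank} alone, and for any $\epsilon>0$, conclusion (i) and the first inequality of (ii) hold when $T\ge2\kappa\log(4\sqrt d+\ell D/\delta)$. To see this, use the path $s^k\to p^*_{k-1}\to p^*_k$ in the inner loop. The map $p^*$ is $\kappa$-Lipschitz, $\ell\kappa\zeta\le\frac1{12}$, and
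\[
\av{\theta^{k+1}-\theta^k}\le\zeta\sqrt d\,(U+V+\delta)+\zeta\delta/2.
\]
With \eqref{eq:U}, this gives $\ell\av{s^k-p_k^*}\le\ell D+\sqrt d\,(2V+\delta)$. Then \eqref{eq:V} again yields $V\le V/2+2\delta$.
\end{remark}

\section{Conclusions}
The convergence rate of Bilevel ZOFO follows from an eigenvalue comparison for the envelope and the mean value inequality on a sphere. Together they give the hybrid update the same descent inequality as an inexact gradient step on an $O(\kappa r\ell)$-smooth function. The outer and inner loops then contribute one linear inequality each, and solving the pair proves the theorem.

\section*{Limitations}
Theorem~\ref{thm:main} is a corrected form of the printed statement, which cannot be proved as it stands. Assumption~\ref{as:transfer} comes from the results on which the original proof relies, and is not listed in the original theorem. We use it for (iii) and to keep $\log d$ out of $T$. Finally, for fixed losses the quantities $\ell$, $\sigma$ and $\Delta$ generally grow with $\lambda=1/\epsilon$. The explicit bounds in Theorem~\ref{thm:main} account for this growth, whereas the $O(\cdot)$ summaries, here and in \cite{zofo}, do not.

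\begin{thebibliography}{99}\small

\bibitem{akiyama} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

\bibitem{haynsworth} E.~V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. \emph{Linear Algebra and its Applications}, 1:73--81, 1968.

\bibitem{kwon} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. A fully first-order method for stochastic bilevel optimization. In \emph{ICML}, 2023. arXiv:2301.10945.

\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.

\bibitem{lumei} Z.~Lu and S.~Mei. First-order penalty methods for bilevel optimization. \emph{SIAM Journal on Optimization}, 2024. arXiv:2301.01716.

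\bibitem{ma} S.~Ma, P.~Yu, and H.~Huang. New hybrid fine-tuning paradigm for LLMs: Algorithm design and convergence analysis framework. arXiv:2604.09940, 2026.

\bibitem{mezo} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023. arXiv:2305.17333.

\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 2017.

\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

\bibitem{zofo} R.~Shirkavand, P.~Yu, Q.~He, and H.~Huang. Bilevel ZOFO: Efficient LLM fine-tuning and meta-training. In \emph{NeurIPS}, 2025. arXiv:2502.03604.

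\bibitem{wang} Z.~Wang, K.~Balasubramanian, S.~Ma, and M.~Razaviyayn. Zeroth-order algorithms for nonconvex-strongly-concave minimax problems with improved complexities. arXiv:2001.07819, 2020.

\bibitem{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023. arXiv:2307.05753.

\bibitem{dpzero} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. In \emph{ICML}, 2024. arXiv:2310.09639.

\end{thebibliography}

\end{document}
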